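\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dgrad}{\overline{\nabla}}
\newcommand{\Jb}{\overline{J}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\biboptions{sort&compress}
\begin{document}
\begin{frontmatter}
\title{A Short Energy Proof of Linear Stability Preservation at Nondegenerate Minima for Midpoint-Type Port-Hamiltonian Schemes}
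\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ehrhardt and Hoang showed that their nonstandard discrete-gradient scheme for port-Hamiltonian systems preserves the linear stability type of an unforced nondegenerate energy minimum for every positive denominator, provided that the discrete gradient is of midpoint type and the discrete right-hand side is of class $C^1$.
We give a simpler proof of the full theorem.
The power balance of the linearized step yields both local solvability and contractivity, and one factorization then identifies the discrete and continuous spectral structure.
No preliminary analysis of the continuous problem is needed.
The matrix square root, the matrix exponential and the Jordan theory of analytic matrix functions all disappear from the argument.

For any discrete gradient that is differentiable at the minimum, with the other assumptions unchanged, the same argument gives local solvability and a contractive linearization.
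An example shows that asymptotic stability can then be lost.
We also include the power balance itself, with its standard proof, and the exact port-Hamiltonian representation of linear flows $\ee^{hA}$ for which $\ee^{hA}+I$ is invertible.
\end{abstract}

\begin{keyword}
port-Hamiltonian systems \sep nonstandard finite difference \sep discrete gradients \sep linear stability \sep Cayley transform

\textit{2020 Mathematics Subject Classification:} 65L20, 65P10, 93D05.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

\textit{Port-Hamiltonian (pH) systems} describe how a physical system stores energy, loses it and trades it with its surroundings \cite{vdSJ}.
With state $x$, energy $H$, input $u$ and output $y$, they read
\begin{equation}\label{eq:ph}
  \dot x=\bigl(J(x)-R(x)\bigr)\nabla H(x)+G(x)u,
  \qquad y=G(x)^\top\nabla H(x),
\end{equation}
where $J=-J^\top$ and $R=R^\top\succeq0$.
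These two conditions give the \textit{power balance} $\dot H=-\nabla H^\top R\,\nabla H+y^\top u$.

\textit{Discrete gradients} \cite{Gonzalez,ItohAbe,MQR} carry such balances over to discrete time; for pH systems see Celledoni and H{\o}iseth \cite{CH}.
Ehrhardt and Hoang \cite{EH} combine them with the denominator functions of Mickens' \textit{nonstandard finite difference} (NSFD) method \cite{Mickens}.
They arrange the theory of the resulting PH-NSFD scheme on three levels: the discrete power balance \cite[Theorem~6.1]{EH}, stability, with the preservation of the linear stability type \cite[Theorem~6.8]{EH} as its sharpest statement, and exact matrix fitting for linear systems \cite[Theorem~6.1]{EH} in the form of \cite[Theorem~8.7]{EH}.

The linear algebra behind the stability theorem is well studied.
Mehl, Mehrmann and Sharma \cite{MMS} and Mehl, Mehrmann and Wojtylak \cite{MMW} locate the spectra of dissipative Hamiltonian matrices and pencils and study the semisimplicity of their imaginary eigenvalues.
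The fact that the Cayley transform turns dissipative operators into contractions, and the norm identity that proves it, are classical; see Phillips \cite{Phillips}.
Achleitner, Arnold and Mehrmann \cite{AAM} and Arnold et al.\ \cite{AEMN} follow finer stability properties through this transform.
The proof in \cite{EH} first establishes the spectral properties of the continuous problem, then transfers them to the scheme, and derives a discrete energy identity last.

Our observation is that this last identity makes the analysis of the continuous problem unnecessary.
We start from it and argue in the opposite direction:
\begin{equation*}
\begin{array}{rcl}
\text{power balance of the linearized step}
&\longrightarrow&\text{solvability and contractivity},\\[1mm]
\text{contractivity}
&\longrightarrow&\text{spectral structure of the scheme},\\[1mm]
\text{one factorization}
&\longrightarrow&\text{spectral structure of the flow}.
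\end{array}
\end{equation*}

Our contribution is this proof of the stability theorem (Theorem~\ref{thm:main}).
It gives every conclusion of \cite[Theorem~6.8]{EH} for unforced nondegenerate minima, under the same midpoint and $C^1$ assumptions.
Its individual steps are standard, and apart from elementary calculus and linear algebra it uses only the implicit function theorem.
We prove the theorems of the other two levels as well, but claim less for them.
The known proof of the power balance is a single substitution, which we do not shorten.
For the matrix theorem we only reorder the argument of \cite{EH} so that its auxiliary results can be omitted.
The nonlinear Lyapunov and LaSalle theorems of \cite{EH} are not revisited.

Section~\ref{sec:scheme} recalls the scheme.
Section~\ref{sec:properties} contains the power balance, the main proof and a comparison with the original one.
Section~\ref{sec:general} deals with general discrete gradients and Section~\ref{sec:matrix} with matrix denominators.

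\section{The PH-NSFD Scheme}\label{sec:scheme}

Throughout, $\Omega\subseteq\R^n$ is open and $H\in C^2(\Omega;\R)$.
All two-argument maps are defined on a common neighborhood of the diagonal in $\Omega\times\Omega$.

\begin{definition}[Discrete gradient and admissible operators]\label{def:data}
A \textit{discrete gradient} is a continuous $\R^n$-valued map $\dgrad H$ with
\begin{equation}\label{eq:chain}
  H(z)-H(x)=\dgrad H(x,z)^\top(z-x),\qquad \dgrad H(x,x)=\nabla H(x).
\end{equation}
It is of \textit{midpoint type} near a point $x^\ast$ if, uniformly for $x,z$ near $x^\ast$,
\begin{equation}\label{eq:DG2}
  \dgrad H(x,z)=\nabla H\Bigl(\frac{x+z}{2}\Bigr)+\mathcal O\bigl(\|z-x\|^2\bigr).\tag{DG2}
\end{equation}
Continuous matrix-valued maps $\Jb$, $\Rb$, $\Gb$ are \textit{admissible} if $\Jb=-\Jb^\top$, $\Rb=\Rb^\top\succeq0$, and they agree with $J$, $R$, $G$ on the diagonal.
\end{definition}

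\begin{definition}[PH-NSFD step \cite{EH}]\label{def:scheme}
Fix a discrete gradient and admissible operators, and let $s=\phi(h)>0$ be the value of the denominator function at the step size $h$.
A \textit{step} from $x$ to $z$ with input $u$ and output $y$ is a solution of
\begin{equation}\label{eq:step}
  z-x=s\bigl[(\Jb-\Rb)\,g+\Gb u\bigr],\qquad y=\Gb^\top g,\qquad g=\dgrad H(x,z),
\end{equation}
with all operators evaluated at $(x,z)$.
\end{definition}

No property of $\phi$ other than $s>0$ will be used.

\section{Discrete Structural Properties}\label{sec:properties}

\subsection{Power Balance, Passivity and Equilibria}

\begin{theorem}[Discrete power balance {\cite[Theorems~6.1 and~6.5, Proposition~6.13]{EH}}]\label{thm:pb}
Every step \eqref{eq:step} satisfies
\begin{equation}\label{eq:pb}
  H(z)-H(x)=-s\,g^\top\Rb g+s\,y^\top u\le s\,y^\top u .
\end{equation}
Along $N$ consecutive steps, $H(x_N)-H(x_0)\le s\sum_{k<N}y_k^\top u_k$.
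Moreover, $z=x$ solves \eqref{eq:step} if and only if $(x,u)$ is an equilibrium of \eqref{eq:ph}.
\end{theorem}
\begin{proof}
As in \cite{CH,EH}, multiply the step equation by $g^\top$ and use \eqref{eq:chain} and $g^\top\Jb g=0$.
The second claim follows by summation.
For $z=x$ the bracket in \eqref{eq:step} is the vector field of \eqref{eq:ph}, which gives the third.
\end{proof}

We record the quadratic case.
Let $Q=Q^\top\succ0$, $\|x\|_Q^2=x^\top Qx$ and $v=\frac12(x+z)$.
Then $\|z\|_Q^2-\|x\|_Q^2=2(Qv)^\top(z-x)$.
Hence, for constant matrices $J=-J^\top$ and $R=R^\top$,
\begin{equation}\label{eq:qpb}
  z-x=s(J-R)Qv
  \quad\Longrightarrow\quad
  \|z\|_Q^2-\|x\|_Q^2=-2s\,v^\top QRQ\,v .
\end{equation}
This implication requires no sign condition on $R$.

\subsection{Linear Stability at Nondegenerate Energy Minima}

An eigenvalue $\lambda$ of a matrix $A$ is \textit{semisimple} if $\ker(A-\lambda I)^2=\ker(A-\lambda I)$ in $\CC^n$.
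We use the implicit function theorem in the following form.
Let $\rho(x,z)\in\R^n$ be of class $C^1$ near $(x^\ast,x^\ast)$, and suppose that $\rho=0$ and $D_z\rho$ is invertible at this point.
Then the zeros of $\rho$ near $(x^\ast,x^\ast)$ form the graph $z=\Psi(x)$ of a $C^1$ map defined near $x^\ast$, and $D\Psi(x^\ast)=-(D_z\rho)^{-1}D_x\rho$.

\begin{theorem}[Preservation of the linear stability type {\cite[Theorem~6.8]{EH}}]\label{thm:main}
Let $u=0$, $\nabla H(x^\ast)=0$ and $Q:=\nabla^2H(x^\ast)\succ0$.
Write $J_\ast=J(x^\ast)$, $R_\ast=R(x^\ast)$ and $A=(J_\ast-R_\ast)Q$.
Assume that \eqref{eq:DG2} holds near $x^\ast$ and that $(\Jb-\Rb)\dgrad H$ is of class $C^1$ near $(x^\ast,x^\ast)$.
For any $s=\phi(h)>0$, set
\begin{equation*}
  W=I-\tfrac s2A,\qquad V=I+\tfrac s2A,\qquad r(\lambda)=\frac{1+s\lambda/2}{1-s\lambda/2}.
\end{equation*}
Then $W$ is invertible, \eqref{eq:step} has a unique local solution branch $z=\Psi_h(x)$ with $\Psi_h(x^\ast)=x^\ast$, and $D\Psi_h(x^\ast)$ is the Cayley transform $C:=W^{-1}V$.
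Furthermore:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
  \item $r$ maps the eigenvalues of $A$ bijectively onto those of $C$, with $|r(\lambda)|<1$ for $\Real\lambda<0$ and $|r(\lambda)|=1$ for $\Real\lambda=0$, and $A$ has no eigenvalue with $\Real\lambda>0$;
  \item the eigenvalues of $A$ on the imaginary axis and those of $C$ on the unit circle are semisimple;
  \item $C^\top QC-Q=-2s\,W^{-\top}QR_\ast Q\,W^{-1}\preceq0$.
\end{enumerate}
Thus $x^\ast$ has the same linear stability type for the flow and for $\Psi_h$: both linearizations are stable, and one is asymptotically stable if and only if the other is.
\end{theorem}

\begin{proof}
\textit{Step 1: the power balance.}
For $v\in\R^n$, the points $x=Wv$ and $z=Vv$ have midpoint $v$ and difference $sAv$.
By \eqref{eq:qpb},
\begin{equation}\label{eq:key}
  \|Vv\|_Q^2-\|Wv\|_Q^2=-2s\,v^\top QR_\ast Q\,v\le0 .
\end{equation}
If $Wv=0$, then $Vv=0$ and $2v=Wv+Vv=0$.
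So $W$ is invertible, and since $C=VW^{-1}$, substituting $v=W^{-1}x$ in \eqref{eq:key} gives (iii).

\textit{Step 2: the branch.}
Take $x^\ast=0$.
By \eqref{eq:DG2}, $\dgrad H(x,z)=\frac12Q(x+z)+o(\|x\|+\|z\|)$.
Since $\Jb$ and $\Rb$ are continuous,
\begin{equation*}
  \rho(x,z):=z-x-s(\Jb-\Rb)\dgrad H(x,z)=Wz-Vx+o(\|x\|+\|z\|).
\end{equation*}
The implicit function theorem gives the branch and $D\Psi_h(0)=C$.

\textit{Step 3: the spectrum of $C$.}
By (iii), the powers $C^k$ are bounded, so every eigenvalue $\mu$ of $C$ has $|\mu|\le1$.
If $|\mu|=1$ and $(C-\mu I)^2w=0$, then
$C^kw=\mu^kw+k\mu^{k-1}(C-\mu I)w$, and boundedness forces $(C-\mu I)w=0$.
Hence $\mu$ is semisimple.

\textit{Step 4: the spectrum of $A$.}
Expanding the left-hand side shows that
$(1-\frac s2\lambda)V-(1+\frac s2\lambda)W=s(A-\lambda I)$.
For $\lambda\ne2/s$ this reads
\begin{equation}\label{eq:factor}
  C-r(\lambda)I=\frac{s}{1-s\lambda/2}\,W^{-1}(A-\lambda I).
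\end{equation}
As $W^{-1}$ commutes with $A$, we get $\ker(C-r(\lambda)I)^j=\ker(A-\lambda I)^j$ for all $j\ge1$.
This accounts for all eigenvalues of both matrices, because $r\colon\CC\setminus\{2/s\}\to\CC\setminus\{-1\}$ is bijective and both $W$ and $C+I=2W^{-1}$ are invertible.
Finally, $|1+\frac s2\lambda|^2-|1-\frac s2\lambda|^2=2s\Real\lambda$, so $|r(\lambda)|-1$ has the sign of $\Real\lambda$.
Now (i) and (ii) follow from Step~3.
They are the usual spectral criteria for the last assertion.
\end{proof}

The statement in \cite{EH} also assumes that $\dgrad H$ is symmetric in its arguments.
Neither proof needs this once \eqref{eq:DG2} is given.

\subsection{Comparison with the Original Proof}

Table~\ref{tab:comparison} lists what each proof uses.
Identity \eqref{eq:key} appears in matrix form at the end of the proof in \cite{EH}, where it serves only for (iii).
That proof invokes the dissipation three times: for the spectrum of $A$, for the flow $\ee^{tA}$ and for $C$.
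Ours invokes it once and obtains the spectral facts about $A$ as conclusions.
Quoting those facts from \cite{MMS,MMW} and transferring them by the Cayley transform as in \cite{AAM} would also leave a separate analysis of $A$ inside the cited results.
The original argument is not long, so the saving lies in the number of independent arguments and prerequisites more than in the number of lines.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Both also use the implicit function theorem and the formula for $|r(\lambda)|$.}
\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.22\textwidth}p{0.43\textwidth}p{0.27\textwidth}@{}}
\toprule
claim & proof in \cite{EH} & present proof\\
\midrule
$W$ is invertible & location of the spectrum of $A$ by similarity with $Q^{1/2}$ (Lemma~2.3 there) & \eqref{eq:key} with $Wv=0$\\[1mm]
(iii) & a separate computation & \eqref{eq:key} with $v=W^{-1}x$\\[1mm]
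semisimplicity for one matrix & a matrix differential inequality for $\ee^{tA}$ (Lemma~2.4 there) and the Jordan criterion for bounded flows & (iii) and the binomial formula\\[1mm]
transfer to the other matrix & Jordan blocks of analytic matrix functions with nonzero derivative & factorization \eqref{eq:factor}\\
\bottomrule
\end{tabular}
\end{table}

\section{General Discrete Gradients}\label{sec:general}

The energy argument does not depend on the Cayley formula, so part of the theorem survives without \eqref{eq:DG2}.
The reason is that the derivative of a discrete gradient at a critical point is a discrete gradient of the quadratic part of $H$.
In matrix form this is known; see Cie\'sli\'nski \cite{CieslinskiDG} and Eidnes \cite[Section~2]{Eidnes}.
Miyatake, Sogabe and Zhang \cite{MSZ} use a related energy argument to treat SOR iterations as discrete-gradient schemes for linear gradient systems.

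\begin{proposition}[Contractivity without the midpoint condition]\label{prop:general}
In the hypotheses of Theorem~\ref{thm:main}, replace \eqref{eq:DG2} by differentiability of $\dgrad H$ at $(x^\ast,x^\ast)$.
Then, for every $s>0$, the step equation has a unique local solution branch $\Psi_h$ with $\Psi_h(x^\ast)=x^\ast$, and $T:=D\Psi_h(x^\ast)$ satisfies $T^\top QT\preceq Q$.
All eigenvalues of $T$ lie in the closed unit disk, and those on the unit circle are semisimple.
\end{proposition}
\begin{proof}
Take $x^\ast=0$ and let the linear map $L(x,z)$ be the derivative of $\dgrad H$ at $(0,0)$.
Evaluate \eqref{eq:chain} at $(tx,tz)$, divide by $t^2$ and let $t\to0$.
This gives $\|z\|_Q^2-\|x\|_Q^2=2L(x,z)^\top(z-x)$.
As in Step~2, the residual $\rho$ has the derivative $\ell(x,z)=z-x-s(J_\ast-R_\ast)L(x,z)$ at $(0,0)$.
Therefore
\begin{equation*}
  \ell(x,z)=0\quad\Longrightarrow\quad
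  \|z\|_Q^2-\|x\|_Q^2=-2s\,L(x,z)^\top R_\ast L(x,z)\le0 .
\end{equation*}
In particular $\ell(0,z)=0$ forces $z=0$, so $D_z\rho(0,0)$ is invertible and the implicit function theorem applies.
Since $\ell(x,Tx)=0$, we have $\|Tx\|_Q\le\|x\|_Q$ for all $x$.
Step~3 now applies to $T$.
\end{proof}

Asymptotic stability need not be preserved in this generality.
To see this, we add damping to a system that is used in \cite[Section~8]{EH} to illustrate a loss of order.

\begin{example}[A spurious two-cycle]\label{ex:cycle}
Let $H(q,p)=q^2+qp+p^2$, $J=\begin{psmallmatrix}0&1\\-1&0\end{psmallmatrix}$ and $R=\diag(0,1)$.
Then $A=\begin{psmallmatrix}1&2\\-3&-3\end{psmallmatrix}$ has the eigenvalues $-1\pm\mathrm i\sqrt2$, so the origin is asymptotically stable.
Take $\Jb=J$, $\Rb=R$, $s=2$ and the Itoh--Abe gradient \cite{ItohAbe},
\begin{equation*}
  \dgrad H\bigl((q,p),(q',p')\bigr)=(q+q'+p,\;q'+p+p')^\top .
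\end{equation*}
For $x=(0,p)^\top$ and $z=-x$ we find $g=(p,0)^\top$ and $s(J-R)g=(0,-2p)^\top=z-x$.
Hence $T$ has the eigenvalue $-1$, and there are two-cycles arbitrarily close to the origin.
\end{example}

\section{The Exact Matrix Scheme for Linear Systems}\label{sec:matrix}

In Theorem~\ref{thm:main}, identity \eqref{eq:qpb} turned the sign of the dissipation into energy decay.
Here it is used in the other direction.
The $\tanh$ form of the exact midpoint scheme is found in Cie\'sli\'nski \cite{CieslinskiLE}, and the idea of deducing the sign of $R_h$ from the decay of the exact flow is taken from \cite{EH}.

\begin{theorem}[Exact pH representation {\cite[Theorem~8.7]{EH}}]\label{thm:matrix}
Let $A=(J-R)Q$ with constant $J=-J^\top$, $R=R^\top\succeq0$ and $Q=Q^\top\succ0$, and let $H(x)=\frac12\|x\|_Q^2$.
Let $h>0$, $E=\ee^{hA}$, and assume that $E+I$ is invertible.
Define
\begin{equation*}
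  K_h=\tfrac2h\tanh\bigl(\tfrac h2A\bigr)Q^{-1}=\tfrac2h(E+I)^{-1}(E-I)Q^{-1},
\end{equation*}
and set $J_h=\frac12(K_h-K_h^\top)$ and $R_h=-\frac12(K_h+K_h^\top)$.
Then the scheme
\begin{equation}\label{eq:exact}
  z-x=h(J_h-R_h)Qv,\qquad v=\tfrac12(x+z),
\end{equation}
has the following properties:
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
  \item its unique solution is $z=Ex$;
  \item with $x(t)=\ee^{tA}x$,
  \begin{equation*}
    H(z)-H(x)=-h\,v^\top QR_hQ\,v=-\int_0^h x(t)^\top QRQ\,x(t)\,\dd t;
  \end{equation*}
  \item $J_h=-J_h^\top$ and $R_h=R_h^\top\succeq0$, so \eqref{eq:exact} is a discrete pH method with the discrete gradient $Qv$ and constant, step-dependent operators;
  \item $J_h=J+\mathcal O(h^2)$ and $R_h=R+\mathcal O(h^2)$ as $h\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
After multiplication by $E+I$, equation \eqref{eq:exact} becomes $(E+I)(z-x)=(E-I)(z+x)$, that is, $z=Ex$.
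This proves (a).
The first equality in (b) is \eqref{eq:qpb} for $J_h$ and $R_h$, and the second is the integral of $\dot H=x(t)^\top QAx(t)=-x(t)^\top QRQ\,x(t)$.
The integral in (b) is nonnegative and $Qv=\frac12Q(E+I)x$ ranges over $\R^n$, so $R_h\succeq0$.
The symmetry statements in (c) hold by definition.
Finally, $\tanh\zeta=\zeta+\mathcal O(\zeta^3)$ gives $K_h=J-R+\mathcal O(h^2)$, and (d) follows by taking skew-symmetric and symmetric parts.
\end{proof}

\section*{Conclusion}

At an unforced nondegenerate energy minimum, and for a $C^1$ discrete right-hand side, the linear stability analysis of the PH-NSFD scheme reduces to the power balance of its linearization.
For any discrete gradient that is differentiable at the minimum, this balance gives local solvability and a contractive linearization for every positive denominator.
Under \eqref{eq:DG2}, the factorization \eqref{eq:factor} shows in addition that the stability types of the scheme and of the flow coincide.
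Example~\ref{ex:cycle} shows that differentiability alone does not suffice for this last conclusion.

\end{document}
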